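# Confidence in Causal Effects under a Gaussian Noise Floor: Hidden Variables, Arbitrary Mechanisms and Unit-Specific Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strieder and Drton constructed confidence regions for total causal effects in linear Gaussian models with equal error variances and an unknown graph. We show that finite-sample inference needs much less. It suffices that each structural equation contains independent additive Gaussian noise with variance at least a known floor. The mechanisms and hidden confounders may be arbitrary, and every observation may follow its own acyclic graph. For the effect of shifting one variable on a bounded outcome, we construct confidence regions that are valid over this class.

The regions adapt to the data. Suppose that the dimension is fixed, that the data follow an unconfounded, possibly nonlinear model with all error variances at the floor, and that its regression functions are learned with $L^2$ error $\epsilon_n\to0$. A region that is valid for all models with a common causal ordering then has diameter $O_P(n^{-1/2}+\epsilon_n^2)$. A region that also allows unit-specific graphs attains this rate if every other variable is an ancestor or descendant of the treatment, and the rate $n^{-1/4}+\epsilon_n$ in general. With unit-specific graphs, the order $n^{-1/4}$ is unavoidable when a variable that is neither has a nonzero effect on the outcome. For continuous outcome functions, we also determine the sharp identified set at every distribution in the class and give valid intervals that converge to it.

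**MSC:** 62D20, 62G15, 62H22.
**Keywords:** confidence intervals, causal effects, equal error variances, hidden confounding, partial identification.

## 1. Introduction

A confidence interval for a causal effect should remain valid when the causal graph has been learned from data. Equal error variances offer a setting in which this can be achieved. They identify the graph in linear models (Peters and Bühlmann, 2014; Chen, Drton and Wang, 2019) and in nonlinear ones (Gao, Ding and Aragam, 2020). For linear Gaussian models, Strieder and Drton (2023) obtained confidence regions for total effects by inverting tests over all causal orderings. They later simplified the computations and weakened the variance constraints (Strieder and Drton, 2024a,b).

Other approaches give asymptotic confidence sets for orderings (Wang, Kolar and Drton, 2023) or resample a discovery algorithm (Chang, Guo and Malinsky, 2024). Zhao (2026) bounds the length of honest intervals in linear Gaussian models, and finds an $n^{-1/4}$ regime in an example with known variances.

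The regions of Strieder and Drton (2023) account for the unknown graph, but their coverage rests on linearity, on the absence of hidden confounders, and on one graph holding for all units. There are good reasons to expect difficulties without these conditions. Even under faithfulness, hidden variables rule out uniformly consistent inference (Robins et al., 2003). Unrestricted regression functions do so even when the graph is known (Robins and Ritov, 1997). A mixture of graphs need not be represented by any one DAG on the observed variables (Saeed, Panigrahi and Uhler, 2020).

In this article we remove all three conditions. We assume only that every equation contains independent additive Gaussian noise of variance at least $\sigma^2$. The floor $\sigma^2$ must be known, or estimable from an unconfounded source variable as in the equal variance model. The idea is to fit any model and examine its residuals on fresh data. Regression error, confounding and misdirected edges can distort the residuals only by leaving residual variance above the floor. This excess is observable, and we show that it bounds the bias from all three sources together.

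The resulting regions cover the effect of a shift intervention on a bounded outcome in finite samples (Theorem 4.1). Suppose now that the data follow a fixed additive Gaussian noise model with no confounding and all variances at the floor, and that the regressions have error $\epsilon_n\to0$. Theorem 4.3 gives the following diameters.

| Coverage is guaranteed for | Condition on the true graph | Diameter |
|---|---|---|
| a common ordering | none | $O_P(n^{-1/2}+\epsilon_n^2)$ |
| unit-specific orderings | all other variables are ancestors or descendants of the treatment | $O_P(n^{-1/2}+\epsilon_n^2)$ |
| unit-specific orderings | none | $O_P(n^{-1/4}+\epsilon_n)$ |

In every row, coverage allows arbitrary mechanisms and hidden confounders. The first rate is the familiar one from double machine learning (Chernozhukov et al., 2018). There, coverage requires a valid adjustment set and accurate regressions, whereas here it requires neither. Theorem 4.7 shows that the term $n^{-1/4}$ in the last row cannot be improved. Theorem 5.1 gives sharp bounds at every observed distribution of the class, for continuous outcome functions. We know of no earlier confidence regions that attain the parametric rate while remaining valid in this generality.

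Several ingredients have a history. A known noise level makes estimation error observable in Li's (1989) confidence balls. Our probability bounds apply Markov's inequality to likelihood ratios, as in universal inference (Wasserman, Ramdas and Balakrishnan, 2020). The product form of confounding bias underlies the sensitivity analysis of Chernozhukov et al. (2022), where the analyst supplies the adjustment set and the strength of confounding. Section 5 adapts stochastic control duality (Mikami and Thieullen, 2006; Tan and Touzi, 2013) and, like Ji, Lei and Spector (2023), uses dual functions for inference.

Section 2 introduces the model and the target. Section 3 proves that residuals recover the unobserved noise, and Section 4 turns this into confidence regions. Section 5 treats sharp identification, and Section 6 discusses limitations.

## 2. Background

This section defines the model class and the causal effect that we study.

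### 2.1. Structural Equation Models with a Noise Floor

Let $V=\{1,\dots,d\}$ with $d\ge2$. For an ordering $\pi$ of $V$, write $\mathrm{pre}_\pi(k)$ for the set of predecessors of $k$. Let $U$ be a hidden variable with values in a standard Borel space, and let $Z\sim N(0,I_d)$ be independent of $U$. The observed vector $X$ solves

$$
X_k=f_k\big(X_{\mathrm{pre}_{\pi_U}(k)},U\big)+\sigma Z_k,\qquad k\in V. \tag{1}
$$

The functions $f_k$ and the map $u\mapsto\pi_u$ are measurable and otherwise unrestricted. We write $\mathcal F$ for this class, and $\mathcal F_0$ for the subclass in which $\pi_U$ is an unknown constant. Except in Remark 4.6, $\sigma$ is known and we rescale so that $\sigma=1$.

**Remark 2.1.** The number $\sigma^2$ is only a lower bound. A Gaussian error of larger variance is the sum of $\sigma Z_k$ and an independent term, which can be included in $U$. Further non-Gaussian or non-additive noise can be included in the same way. A subvector of $X$ again follows a model of the form (1), with the errors of the omitted variables added to $U$.

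An *equal variance model*, or *EV model*, is a model without $U$:

$$
X_k=m_k(X_{\mathrm{pre}_\pi(k)})+Z_k,\qquad k\in V.
$$

We denote it by $Q=(\pi,m)$. With $\varphi$ the standard normal density, its residuals and its density are

$$
r_k(x)=x_k-m_k(x_{\mathrm{pre}_\pi(k)}),\qquad q(x)=\prod_{k\in V}\varphi(r_k(x)).
$$

The model of Strieder and Drton (2023) corresponds to linear $m_k$.

### 2.2. Causal Effects

Fix a treatment $i\in V$ and a measurable outcome function $g:\mathbb R^d\to[-1,1]$. Let $X^t$ solve (1) after $t$ has been added to the $i$-th equation. Our target is the total effect

$$
\tau=\tau_i:=\frac{\mathrm d}{\mathrm dt}\,\mathbb E[g(X^t)]\Big|_{t=0}=\mathbb E[g(X)Z_i]. \tag{2}
$$

The second equality holds because the intervention replaces $Z_i$ by $Z_i+t$, so that $\mathbb E[g(X^t)]=\mathbb E[g(X)e^{tZ_i-t^2/2}]$.

**Remark 2.2.** In a linear model with total effect $\mathcal C(i\to j)$, the choice $g(x)=\tanh(x_j)$ gives $\tau=\mathcal C(i\to j)\,\mathbb E[\tanh'(X_j)]$. The last factor is the mean of a bounded positive observable. Our rates therefore carry over to $\mathcal C(i\to j)$. Boundedness of $g$ cannot simply be dropped, since a rare subpopulation could then carry an arbitrarily large effect; compare Bahadur and Savage (1956).

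**Example 2.3.** Let half of the units follow $X_1=Z_1$, $X_2=\beta X_1+Z_2$, and the other half $X_2=Z_2$, $X_1=-\beta X_2+Z_1$. The two variables are uncorrelated, although shifting $X_1$ moves the mean of $X_2$ at rate $\beta/2$. The only trace of this in the covariance matrix is an excess variance of $\beta^2/2$.

## 3. Recovering the Noise from Residuals

By (2), inference on $\tau$ would be easy if $Z_i$ were observed. We now compare $Z_i$ with the residual of an arbitrary fitted model, whose ordering need not agree with that of any unit.

### 3.1. Exponential Inequalities

Let the data follow any model in $\mathcal F$. Fix an EV model $Q=(\pi,m)$, which we call a *fit*. Put $S=\mathrm{pre}_\pi(i)$, abbreviate $r_k=r_k(X)$, and define

$$
h=r_i-Z_i,\qquad D_A=\sum_{k\in A}(r_k^2-Z_k^2),\qquad b=\mathbf 1\{\mathrm{pre}_{\pi_U}(i)\ne S\}.
$$

Thus $b$ marks the units for which the fit has the wrong predecessors of the treatment. Let

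$$
g_Q(x_S)=\int g(x)\prod_{k\notin S}\varphi(r_k(x))\,\mathrm dx_{V\setminus S},\qquad Y=g(X)-g_Q(X_S).
$$

The function $g_Q$ is the conditional mean of the outcome under the fit. Finally, we measure how far the fit is from models with an ordering $\pi'$ by

$$
\gamma(Q,\pi')=-\log\,\sup_{q'}\int\sqrt{qq'},\qquad 
\gamma(Q)=\min_{\pi':\,\mathrm{pre}_{\pi'}(i)\neq S}\gamma(Q,\pi').
$$

The supremum is over the densities of all EV models with ordering $\pi'$. Both quantities are nonnegative and depend on the fit alone.

**Proposition 3.1.** *For every model in $\mathcal F$ and every fit $Q$,*

$$
\mathbb E\exp\big\{(h^2-2D_S-2D_{S\cup\{i\}})/16\big\}\le1, \tag{3}
$$

$$
\mathbb E\exp\big\{(1-b)(\pm hY-h^2/2)-D_V/2\big\}\le1, \tag{4}
$$

$$
\mathbb E\exp\big\{\gamma(Q,\pi_U)-D_V/4\big\}\le1. \tag{5}
$$

*Proof.* We condition on $U$ throughout.

*A change of variables.* Fix $A\subseteq V$ and condition also on $Z_{V\setminus A}$. For $k\in A$, the difference $X_k-Z_k$ is then a function of the errors in $A$ that precede $k$ in $\pi_U$. Hence $Z_A\mapsto X_A$ is a triangular shift, which preserves Lebesgue measure by Fubini's theorem. Let $f\ge0$ satisfy $\int f\le1$, where $f$ may depend on $U$ and $Z_{V\setminus A}$. It follows that

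$$
\mathbb E\bigg[\frac{f(X_A)}{\prod_{k\in A}\varphi(Z_k)}\,\bigg|\,U,Z_{V\setminus A}\bigg]=\int f\le1. \tag{6}
$$

This holds for every set $A$, whether or not it is ancestral.

*Inequality (3).* Split $S$ into $S_1=S\cap\mathrm{pre}_{\pi_U}(i)$ and $S_2=S\setminus S_1$. Under the fit, $X_S$ has density $\prod_{k\in S}\varphi(r_k(x))$. Factor it as $q_1(x_{S_1})\,q_2(x_{S_2}\mid x_{S_1})$. Write $W_i=X_i-Z_i$ and set

$$
E_1=\frac{q_1(X_{S_1})}{\prod_{k\in S_1}\varphi(Z_k)},\qquad
E_2=\frac{q_2(X_{S_2}\mid X_{S_1})\;\varphi\big(X_i-\tfrac12W_i-\tfrac12m_i(X_S)\big)}{\prod_{k\in S_2\cup\{i\}}\varphi(Z_k)}.
$$

By (6), $\mathbb EE_1\le1$. The variables $X_{S_1}$ and $W_i$ depend only on errors preceding $i$ in $\pi_U$. They are therefore fixed once the errors outside $S_2\cup\{i\}$ are given. The numerator of $E_2$ is then a probability density in $(x_{S_2},x_i)$, as is seen by integrating over $x_i$ first. So (6) also gives $\mathbb EE_2\le1$.

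The argument of $\varphi$ in that numerator is $Z_i+h/2$, and

$$
(Z_i+h/2)^2-Z_i^2=\tfrac12(r_i^2-Z_i^2)-\tfrac14h^2 .
$$

Consequently $E_1E_2=\exp\{(h^2-2D_S-2D_{S\cup\{i\}})/8\}$. The Cauchy–Schwarz inequality gives $\mathbb E\sqrt{E_1E_2}\le1$, which is (3).

*Inequality (4).* If $b=1$, apply (6) with $A=V$ and $f=q$. If $b=0$, then $X_S$ and $h=W_i-m_i(X_S)$ are functions of $Z_S$. Since $|g|\le1$, Hoeffding's lemma shows that

$$
\exp\big\{\pm h\,(g(x)-g_Q(x_S))-h^2/2\big\}\prod_{k\notin S}\varphi(r_k(x))
$$

has integral at most one over $x_{V\setminus S}$. By (6),

$$
\mathbb E\big[\exp\{\pm hY-h^2/2-D_{V\setminus S}/2\}\mid U,Z_S\big]\le1 .
$$

Multiply by $e^{-D_S/2}$. This factor is a function of $Z_S$ and has mean at most one by (6), so (4) follows.

*Inequality (5).* Given $U$, the data follow an EV model with ordering $\pi_U$. Its density $q'$ satisfies $q'(X)=\prod_k\varphi(Z_k)$. Thus $e^{-D_V/4}=\sqrt{q(X)/q'(X)}$ has conditional mean $\int\sqrt{qq'}\le e^{-\gamma(Q,\pi_U)}$. ∎

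### 3.2. Identifiability

Inequality (3) implies that the effects of an EV model remain identified when all of $\mathcal F$ is admitted as an alternative explanation.

**Proposition 3.2.** *Let $P$ be the distribution of an EV model with residual map $r$. Every model in $\mathcal F$ with observed distribution $P$ satisfies $Z=r(X)$ almost surely. In particular, all such models have the effect $\tau=\mathbb E_P[g(X)r_i(X)]$.*

*Proof.* Use the given EV model as the fit. Both $r(X)$ and $Z$ are standard normal, so $\mathbb ED_A=0$ for all $A$. Jensen's inequality applied to (3) gives $\mathbb Eh^2\le0$. The treatment $i$ was arbitrary. ∎

The functions $m_k(x)=x_k-r_k(x)$ are thus determined by $P$ up to Lebesgue null sets. Define the DAG $G(P)$ by drawing $l\to k$ unless $m_k$ agrees almost everywhere with a function that does not involve $x_l$. We call an ordering *compatible* with $P$ if some EV model with that ordering has distribution $P$. By uniqueness of the $m_k$, the compatible orderings are exactly the topological orderings of $G(P)$. Two vertices are *comparable* if they coincide or one is an ancestor of the other.

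## 4. Confidence Regions for Total Causal Effects

We first construct the regions and prove their validity. We then bound their size from above and below.

### 4.1. Finite-Sample Validity

Let $X^{(1)},\dots,X^{(n)}$ be independent copies of $X$, and let a bar denote the average over this sample. Suppose that $N$ fits have been obtained from independent training data, by any method. For $\alpha\in(0,1)$, put

$$
L=\log(12N/\alpha),\qquad s=\sqrt{8L/n}.
$$

For each fit $Q$, we bound the excess residual variance by

$$
\Delta(Q)=\max_{A\in\{S,\,S\cup\{i\},\,V\}}\Big[\sum_{k\in A}\big(\overline{r_k^2}-1\big)\Big]_++2\sqrt{\frac{dL}{n}}+\frac{4L}{n}.
$$

We use the two estimators $\tilde\tau(Q)=\overline{g(X)r_i}$ and $\hat\tau(Q)=\overline{Yr_i}$, together with the intervals

$$
I(Q)=\Big[\tilde\tau(Q)\pm\big(s+2\sqrt{\Delta(Q)}\big)\Big],\qquad
J(Q)=\Big[\hat\tau(Q)\pm\Big(3s+5\Delta(Q)+\frac{\Delta(Q)}{\gamma(Q)}\Big)\Big].
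$$

Here $J(Q)=\mathbb R$ if $\gamma(Q)=0$.

**Theorem 4.1.** *The following statements hold for every $n$ and all fits.*

*(i) For every model in $\mathcal F$, the interval*

$$
C=\bigcap_Q\big(I(Q)\cap J(Q)\big)
$$

*contains $\tau$ with probability at least $1-\alpha$.*

*(ii) Suppose that there is one fit $Q_\pi$ for each ordering $\pi$. Define*

$$
\widehat\Pi=\{\pi':\gamma(Q_\pi,\pi')\le\Delta(Q_\pi)/4\text{ for all }\pi\},\qquad
C_0=\bigcup_{\pi\in\widehat\Pi}\big[\hat\tau(Q_\pi)\pm(3s+5\Delta(Q_\pi))\big].
$$

*For every model in $\mathcal F_0$, the region $C_0$ contains $\tau$ with probability at least $1-\alpha$.*

**Remark 4.2.** The interval $I(Q)$ needs one fit and no search over graphs. In $J(Q)$ and $C_0$, any nonnegative lower bounds on the values $\gamma$ preserve coverage. For a linear fit, let $v_k$ be the fitted conditional variance of $X_k$ given its predecessors in $\pi'$. Then

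$$
\gamma(Q,\pi')\ge\max_k\ \frac12\log\frac{1+v_k}{2\sqrt{v_k}}. \tag{7}
$$

Indeed, marginalizing to $k$ and its predecessors can only increase $\int\sqrt{qq'}$. For two normal densities with variances $v_k$ and $1$, this integral is at most $\{2\sqrt{v_k}/(1+v_k)\}^{1/2}$.

*Proof of Theorem 4.1.* Condition on the training data. We use three bounds, each of which fails with probability at most $e^{-L}$.

(a) If $\mathbb Ee^\xi\le1$, then $\bar\xi\le L/n$, by Markov's inequality.

(b) A $\chi^2_m$ variable is at least $m-2\sqrt{mL}$ (Laurent and Massart, 2000, Lemma 1).

(c) If $|\xi|\le c|Z_i|$, then $\bar\xi\le\mathbb E\xi+cs$. To see this, take an independent copy $\xi'$ and apply Chernoff's bound to

$$
\mathbb Ee^{t(\xi-\mathbb E\xi)}\le\mathbb E\cosh\{t(\xi-\xi')\}\le\mathbb E\cosh(2t\xi)\le e^{2c^2t^2}.
$$

The same argument given $U$ allows $\mathbb E\xi$ to be replaced by the sample average of $\mathbb E[\xi\mid U]$.

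Fix a fit and write $\Delta=\Delta(Q)$. Three applications of (b) give $\overline{D_A}\le\Delta-4L/n$ for $A=S$, $S\cup\{i\}$ and $V$. Four applications of (a), to (3), to both signs in (4), and to (5), then yield

$$
\overline{h^2}\le4\Delta,\qquad \big|\overline{(1-b)hY}\big|\le\tfrac52\Delta,\qquad \overline{\gamma(Q,\pi_U)}\le\tfrac14\Delta. \tag{8}
$$

We have $\tilde\tau=\overline{gZ_i}+\overline{gh}$. Two applications of (c), together with (2) and (8), give $|\tilde\tau-\tau|\le s+2\sqrt\Delta$. Hence $\tau\in I(Q)$.

For the second estimator, let $\xi=\{g(X)-(1-b)g_Q(X_S)\}Z_i$. Given a value of $U$ with $b=0$, the error $Z_i$ is independent of $X_S$. Therefore $\mathbb E\xi=\tau$. Moreover,

$$
Yr_i=\xi+(1-b)hY+bhY-b\,g_Q(X_S)Z_i .
$$

Three more applications of (c) give $|\bar\xi-\tau|\le2s$ and $\overline{b|Z_i|}\le\bar b+s$. Since $|Y|\le2$, the Cauchy–Schwarz inequality and (8) give $|\overline{bhY}|\le4(\bar b\Delta)^{1/2}\le2\bar b+2\Delta$. Altogether,

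$$
|\hat\tau-\tau|\le3s+5\Delta+3\bar b. \tag{9}
$$

The last bound in (8) implies $\gamma(Q)\bar b\le\Delta/4$, so $\tau\in J(Q)$.

We have used twelve events per fit. They hold for all fits with probability at least $1-12Ne^{-L}=1-\alpha$, which proves (i). For (ii), let $\pi^*$ be the common ordering. On the same event, the last bound in (8) shows that $\pi^*\in\widehat\Pi$. For the fit $Q_{\pi^*}$ we have $b=0$, and (9) gives $\tau\in C_0$. ∎

### 4.2. Size of the Regions

The quality of the fits affects only the size of the regions. We keep $d$ and $\alpha$ fixed and use one fit $Q_\pi=(\pi,\hat m^\pi)$ per ordering.

**Theorem 4.3.** *Let the data follow an EV model with distribution $P$ and mechanisms $m_k$. Suppose that $\epsilon_n\to0$ and that, for every compatible ordering $\pi$,*

$$
\sum_{k\in V}\|\hat m^\pi_k-m_k\|^2_{L^2(P)}=O_P(\epsilon_n^2).
$$

*Then:*

*(i) $\operatorname{diam}C_0=O_P(n^{-1/2}+\epsilon_n^2)$;*

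*(ii) $\operatorname{diam}C=O_P(n^{-1/4}+\epsilon_n)$;*

*(iii) if every vertex of $G(P)$ is comparable with $i$, then $\operatorname{diam}C=O_P(n^{-1/2}+\epsilon_n^2)$.*

**Remark 4.4.** The constants in (i) and (iii) depend on $P$. Both rates are parametric once $\epsilon_n=O(n^{-1/4})$. For linear $P$, least squares on a training sample of size $n$ gives $\epsilon_n=n^{-1/2}$. One may then use the explicit bound (7), because it has a positive limit whenever the fitted ordering is compatible and $\pi'$ is not.

*Proof of Theorem 4.3.* Put $a_n=n^{-1/2}+\epsilon_n^2$, and let $\pi$ be compatible. The residuals of $Q_\pi$ are $r_k=Z_k+e_k$, where $e_k=(m_k-\hat m_k^\pi)(X)$. Given the training data, $e_k$ is independent of $Z_k$. Chebyshev's and Markov's inequalities give

$$
\overline{r_k^2}-1=\big(\overline{Z_k^2}-1\big)+2\,\overline{Z_ke_k}+\overline{e_k^2}=O_P(a_n).
$$

Thus $\Delta(Q_\pi)=O_P(a_n)$, and (ii) follows from $C\subseteq I(Q_\pi)$.

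Let $p$ and $q_\pi$ be the densities of $P$ and $Q_\pi$. Then

$$
\|\sqrt p-\sqrt{q_\pi}\|_2^2\le\mathrm{KL}(p\,\|\,q_\pi)=\tfrac12\sum_k\|\hat m_k^\pi-m_k\|_{L^2(P)}^2=o_P(1).
$$

For every density $q'$, the integrals $\int\sqrt{q_\pi q'}$ and $\int\sqrt{pq'}$ differ by at most $\|\sqrt p-\sqrt{q_\pi}\|_2$. By Lemma 4.5 below, there is therefore a constant $\gamma_0>0$ such that, with probability tending to one,

$$
\gamma(Q_\pi,\pi')\ge\gamma_0\quad\text{for all incompatible }\pi'. \tag{10}
$$

Under the condition in (iii), all compatible orderings give $i$ the same predecessors. Then (10) implies $\gamma(Q_\pi)\ge\gamma_0$, and (iii) follows from $C\subseteq J(Q_\pi)$.

For (i), note that (10) and $\Delta(Q_\pi)=o_P(1)$ exclude all incompatible orderings from $\widehat\Pi$ with probability tending to one. For each compatible $\pi$, regard $P$ as generated by an EV model with ordering $\pi$. By Proposition 3.2, this does not change $\tau$. For any fixed $L>0$, inequality (9) then holds with $\bar b=0$ and probability at least $1-12e^{-L}$. Hence $\hat\tau(Q_\pi)-\tau=O_P(a_n)$. All remaining intervals in $C_0$ thus lie within $O_P(a_n)$ of $\tau$. ∎

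It remains to show that incompatible orderings are separated from $P$. No smoothness of the mechanisms is needed for this.

**Lemma 4.5.** *Let $p$ be the density of an EV model, and let $\pi'$ be incompatible with it. Then $\sup_{q'}\int\sqrt{pq'}<1$, where $q'$ ranges over the EV densities with ordering $\pi'$.*

*Proof.* Otherwise there are EV models $(\pi',m^\nu)$ whose densities $q_\nu$ tend to $p$ in Hellinger distance, and hence in $L^1$. Fix $k$ and put $A=\mathrm{pre}_{\pi'}(k)$. The triangle inequality gives

$$
\int p(x_A)\int\big|p(x_k\mid x_A)-\varphi(x_k-m_k^\nu(x_A))\big|\,\mathrm dx_k\,\mathrm dx_A\le2\|p-q_\nu\|_1\to0 .
$$

Along a subsequence, $N(m_k^\nu(x_A),1)$ converges in total variation to $p(\cdot\mid x_A)$ for almost every $x_A$. The means must then converge, and the limit is normal with variance one. As this holds for all $k$, the ordering $\pi'$ is compatible, a contradiction. ∎

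**Remark 4.6 (Unknown floor).** Suppose that $\sigma$ is unknown, but that some observed variable is normal with variance exactly $\sigma^2$. Every source of an equal variance model has this property, and we need not know which variable it is. From a training sample of size $n$, let $\hat\sigma^2$ be the smallest of the $d$ centered sums of squares, divided by $\chi^2_{n-1,1-\alpha'}$.

Then $\hat\sigma\le\sigma$ with probability at least $1-\alpha'$, in which case $\hat\sigma$ is a valid floor by Remark 2.1. The regions computed with this floor have level $1-\alpha-\alpha'$.

Given the hidden variables and the other errors, each sum of squares is $\sigma^2$ times a noncentral $\chi^2_{n-1}$ variable, and one of them is central. Hence $\hat\sigma/\sigma=1+O_P(n^{-1/2})$. In the setting of Theorem 4.3, rescaling by $\hat\sigma$ changes $\Delta(Q_\pi)$ by $O_P(n^{-1/2})$ for compatible $\pi$. The rescaled fits still converge in Hellinger distance to the distribution of $X/\sigma$. The proof therefore gives the same rates on the event $\hat\sigma\le\sigma$.

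### 4.3. The Cost of Unit-Specific Graphs

The graphical condition in Theorem 4.3(iii) reflects a limit on all procedures.

**Theorem 4.7.** *Let $P$ be the distribution of an EV model. Suppose that a vertex $k$ is not comparable with $i$ and has effect $\tau_k=\mathbb E[g(X)Z_k]\neq0$. Let $C_n$ be any confidence set for $\tau_i$ that uses $n$ observations in total and has level $1-\alpha$ over $\mathcal F$. There is a constant $c>0$, depending only on $\alpha$, such that for all large $n$,*

$$
P\big(\operatorname{Leb}(C_n)\ge c\,|\tau_k|\,n^{-1/4}\big)\ge(1-\alpha)/4 .
$$

**Remark 4.8.** If $k$ is not comparable with $i$, the theorem applies to $g(x)=\tanh r_k(x)$, where $r$ is the residual map of $P$. Given regressions with $\epsilon_n=O(n^{-1/4})$, we obtain an exact criterion. Intervals that are valid over $\mathcal F$ can attain the rate $n^{-1/2}$ at $P$ for every bounded outcome if and only if every vertex is comparable with the treatment.

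*Proof of Theorem 4.7.* We embed Example 2.3 in $P$. Let $m$ and $r$ be the mechanisms and residuals of $P$, and let $U=\pm1$ with equal probabilities. In each case we change one equation:

$$
U=1:\ \ X_k=m_k(X)+\beta r_i(X)+Z_k,\qquad\quad
U=-1:\ \ X_i=m_i(X)-\beta r_k(X)+Z_i .
$$

The first system is acyclic, because some compatible ordering places $i$ before $k$. The second is acyclic for the symmetric reason. We thus obtain a model in $\mathcal F$, with observed distribution $P_\beta$. Its likelihood ratio with respect to $P$ is $\Lambda=(\Lambda_++\Lambda_-)/2$, where

$$
\Lambda_+=e^{\beta r_ir_k-\beta^2r_i^2/2},\qquad\Lambda_-=e^{-\beta r_ir_k-\beta^2r_k^2/2}.
$$

Under $P$, the residuals are independent standard normal variables. For small $\beta$, we have $\mathbb E_P\Lambda_\pm^2=(1-2\beta^2)^{-1/2}$ and $\mathbb E_P\Lambda_+\Lambda_-=(1+\beta^2)^{-1}$. Therefore

$$
\mathbb E_P(\Lambda-1)^2=\tfrac54\beta^4+O(\beta^6),\qquad\mathbb E_P(\Lambda_--1)^2=O(\beta^2). \tag{11}
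$$

In the new model, $Z_i=r_i$ when $U=1$, and $Z_i=r_i+\beta r_k$ when $U=-1$. By (2), (11) and the Cauchy–Schwarz inequality, its effect is

$$
\tau(\beta)=\mathbb E_P[\Lambda gr_i]+\tfrac\beta2\,\mathbb E_P[\Lambda_-gr_k]=\tau_i+\tfrac\beta2\tau_k+O(\beta^2).
$$

Let $|\beta|\le c_0n^{-1/4}$. For large $n$, (11) bounds the $\chi^2$ divergence of $P_\beta^n$ from $P^n$ by $e^{2c_0^4}-1$. Choose $c_0$ so that their total variation distance is at most $\kappa=(1-\alpha)/2$.

Since $\tau(\beta)$ is continuous, these values of $\beta$ produce every effect in an interval $T$ of length $|T|\ge c_0|\tau_k|n^{-1/4}/2$. Each point of $T$ lies in $C_n$ with $P$-probability at least $\kappa$. Integrating over $T$, as in Pratt (1961), gives $\mathbb E_P\operatorname{Leb}(C_n\cap T)\ge\kappa|T|$. This random length is at most $|T|$. It is therefore at least $\kappa|T|/2$ with probability at least $\kappa/2$. ∎

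## 5. Sharp Bounds for General Distributions

Away from the EV models, the effect need not be point identified. We now determine exactly what an arbitrary observed distribution implies about it. In this section $g$ is continuous.

For a bounded continuous function $\psi$ and the ordering $(1,\dots,d)$, define recursively

$$
H_d(w,z)=g(w+z)z_i-\psi(w+z),\qquad
H_{k-1}(w_{<k},z_{<k})=\sup_{w_k\in\mathbb R}\int H_k(w_{\le k},z_{\le k})\varphi(z_k)\,\mathrm dz_k .
$$

Carry out the corresponding recursion for each ordering, and let $\mathcal H(\psi)$ be the largest of the resulting numbers $H_0$. This value does not depend on the data.

**Theorem 5.1.** *Let $P$ be the observed distribution of any model in $\mathcal F$.*

*(i) The effects of all models in $\mathcal F$ with observed distribution $P$ form a compact interval $[\tau^-,\tau^+]$, and*

$$
\tau^+=\inf_{\psi\in C_b(\mathbb R^d)}\big\{\mathbb E_P\psi(X)+\mathcal H(\psi)\big\}.
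$$

*The infimum may be restricted to a sequence $\psi_1,\psi_2,\dots$ that does not depend on $P$.*

*(ii) The upper confidence limit*

$$
u_n=\inf_{m\ge1}\Big\{\overline{\psi_m(X)}+\mathcal H(\psi_m)+\|\psi_m\|_\infty\sqrt{\tfrac2n\log(2^{m+1}n/\alpha)}\Big\}
$$

*satisfies $P(u_n\ge\tau^+)\ge1-\alpha/2$ for every $n$, and it converges to $\tau^+$ in probability.*

*Replacing $g$ by $-g$ gives the corresponding statements for $-\tau^-$.*

*Proof.* We proceed in four steps.

*Step 1: attainable joint distributions.* Write $W=X-Z$, and let $\mathcal L_\pi$ be the set of distributions of $(W,Z)$ under models with common ordering $\pi$. Take $\pi=(1,\dots,d)$ for notation. A distribution lies in $\mathcal L_\pi$ if and only if each $Z_k$ is standard normal and independent of $(W_{\le k},Z_{<k})$.

Necessity follows from (1). For sufficiency, generate $W_k$ from its conditional distribution given $(W_{<k},Z_{<k})$, using an independent uniform variable $U_k$. By induction, $W_{<k}$ and $Z_{<k}=X_{<k}-W_{<k}$ are functions of $X_{<k}$ and $U=(U_1,\dots,U_d)$. This is a model of the form (1).

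The characterizing conditions say that $\mathbb E[a(W_{\le k},Z_{<k})\{c(Z_k)-\int c\varphi\}]=0$ for all bounded continuous $a$ and $c$. Hence $\mathcal L_\pi$ is convex and weakly closed. The distributions arising from $\mathcal F$ form the convex hull $\mathcal L$ of these finitely many sets.

*Step 2: compactness.* Consider a sequence in $\mathcal L$ whose $X$-marginals converge weakly to $P$. It is tight, because its $Z$-marginals are fixed. Pass to a subsequence along which the weights of the orderings converge. The components with positive limiting weight are tight, so a further subsequence has a limit in $\mathcal L$ with $X$-marginal $P$. The effects converge as well, because $g(x)z_i$ is continuous and $|g(X)Z_i|\le|Z_i|$ is uniformly integrable. The effect is linear in the joint distribution, so the identified set is a compact interval.

*Step 3: duality.* We first claim that

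$$
\mathcal H(\psi)=\sup_{\mathcal L}\ \mathbb E[g(X)Z_i-\psi(X)]. \tag{12}
$$

The functions $H_k$ grow at most linearly in $z_i$, uniformly in their other arguments. By Fatou's lemma and induction, they and their integrals over $z_k$ are lower semicontinuous. Step 1 gives $\mathbb EH_k\le\mathbb EH_{k-1}$ under every distribution in $\mathcal L_\pi$. Conversely, lower semicontinuity allows each supremum to be taken over rational $w_k$. Choosing the first rational number that comes within a given tolerance of the supremum defines measurable mechanisms. This proves (12), and with it the bound $\tau^+\le\mathbb E_P\psi+\mathcal H(\psi)$.

Now fix $t>\tau^+$. Let $\chi_1,\chi_2,\dots$ be bounded continuous functions that determine weak convergence on $\mathbb R^d$. Let $K_M$ be the closure of the set of vectors $(\mathbb E\chi_1(X),\dots,\mathbb E\chi_M(X),\tau)$ arising from $\mathcal L$. It is compact and convex. For some $M$, it is disjoint from the half-line

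$$
\{(\mathbb E_P\chi_1,\dots,\mathbb E_P\chi_M)\}\times[t,\infty).
$$

Otherwise Step 2 would produce a model with observed distribution $P$ and effect at least $t$.

Choose a linear functional whose supremum over $K_M$ is smaller than its infimum over the half-line. Its last coefficient is nonnegative. That coefficient is also nonzero, because $(\mathbb E_P\chi_1,\dots,\mathbb E_P\chi_M,\tau^+)$ belongs to $K_M$. Normalizing it to one and using (12), we find $\psi=\sum_{l\le M}a_l\chi_l$ with $\mathbb E_P\psi+\mathcal H(\psi)<t$. The inequality is strict, so the $a_l$ may be taken rational. Enumerating all finite rational combinations as $\psi_1,\psi_2,\dots$ proves (i).

*Step 4: inference.* By Hoeffding's inequality, the $m$-th term in the definition of $u_n$ falls below $\mathbb E_P\psi_m+\mathcal H(\psi_m)$ with probability at most $\alpha/(2^{m+1}n)$. Thus $P(u_n<\tau^+)\le\alpha/(2n)$. The law of large numbers and (i) give $\limsup u_n\le\tau^+$ almost surely. ∎

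## 6. Discussion

Strieder and Drton (2023) showed that equal error variances permit calibrated inference without knowledge of the graph. Our results separate two roles of that assumption. A lower bound on the Gaussian noise is enough for coverage, whatever the mechanisms, hidden variables and unit-specific graphs may be. When the data follow an equal variance model at that bound and the regressions are accurate, the regions are short, and the residuals themselves verify this.

Some limitations remain. If the noise exceeds the floor, the regions of Section 4 need not shrink to a point. For a fixed fit with square-integrable residuals, the length of $I(Q)$ tends to $4\sqrt\delta$, where $\delta$ is the population value of the excess variance in $\Delta(Q)$. Theorem 5.1 gives the smallest possible limiting interval, but without a rate. The sharp bounds and the regions with parametric rate involve optimization over orderings, and we do not claim that they can be computed efficiently. Nor do we claim that the terms involving $\epsilon_n$ are optimal.

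The change of variables (6) works for any known positive noise density. It would be useful to know whether the parametric rate can also be attained over a class in which only a variance floor is known and the shape of the noise is left open.

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Chang, T.-H., Guo, Z. and Malinsky, D. (2024). Post-selection inference for causal effects after causal discovery. arXiv:2405.06763.

Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika* 106.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Chernozhukov, V., Cinelli, C., Newey, W., Sharma, A. and Syrgkanis, V. (2022). Long story short: omitted variable bias in causal machine learning. arXiv:2112.13398.

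Gao, M., Ding, Y. and Aragam, B. (2020). A polynomial-time algorithm for learning nonparametric causal graphs. *NeurIPS*.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.

Mikami, T. and Thieullen, M. (2006). Duality theorem for the stochastic optimal control problem. *Stochastic Process. Appl.* 116.

Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101.

Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

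Robins, J. M., Scheines, R., Spirtes, P. and Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika* 90.

Saeed, B., Panigrahi, S. and Uhler, C. (2020). Causal structure discovery from distributions arising from mixtures of DAGs. *ICML*.

Strieder, D. and Drton, M. (2023). Confidence in causal inference under structure uncertainty in linear causal models with equal variances. arXiv:2309.04298.

Strieder, D. and Drton, M. (2024a). Dual likelihood for causal inference under structure uncertainty. arXiv:2402.08328.

Strieder, D. and Drton, M. (2024b). Identifying total causal effects in linear models under partial homoscedasticity. arXiv:2408.06046.

Tan, X. and Touzi, N. (2013). Optimal transportation under controlled stochastic dynamics. *Ann. Probab.* 41.

Wang, Y. S., Kolar, M. and Drton, M. (2023). Confidence sets for causal orderings. arXiv:2305.14506.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proc. Natl. Acad. Sci. USA* 117.

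Zhao, R. (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.
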